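\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}_h}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ue}{\mathscr{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identification of the order in a fractional diffusion model:\\ improved error estimates and lower bounds}
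\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of the order of the spectral fractional Laplacian on a convex polytope in $\R^n$, discretized with linear finite elements on quasiuniform meshes of size $h$. Let the forcing term and the observation have spectral Sobolev regularity $\mu,\nu\in[0,2]$, let $\bar s$ be a nondegenerate optimal order, and set $\beta=\min\{4\bar s+2\mu,\,2\bar s+\mu+\nu\}$. We prove that the scheme of Antil, Ot\'arola and Salgado, with $N$ cells, a fixed grading exponent $\gamma>1/\bar s$ and balanced parameters, approximates $\bar s$ at the rate $N^{-\min\{2,\beta\}/(n+1)}$, up to an explicit logarithm. Under their hypotheses this exponent is more than $3/2$ times the known one. A second scheme attains order $\min\{2,\beta\}$ in $h$, up to logarithms, with $O(|\ln h|^2)$ linear systems posed in the domain; if $\mu>0$, its constants are uniform over the whole range $s\in(0,1)$. For $\beta\neq2$ both estimates are sharp in the worst case, logarithms included. For $\beta<2$, no deterministic method based on $O(h^{-n})$ linear measurements of the data has a better worst case rate.
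\end{abstract}

\noindent\textbf{Key words.} identification problems, fractional diffusion, finite elements, graded meshes, sinc quadrature, error estimates, lower bounds.

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11, 49M25, 65N15, 65N21, 65N30.

\section{Introduction}
\label{sec:intro}

The order of a fractional diffusion operator is seldom known in advance and usually has to be fitted to observations. Sprekels and Valdinoci \cite{SV} posed this task as an optimization problem for an evolution equation. Antil, Ot\'arola and Salgado \cite{AOS} treated the stationary case and gave a numerical method with a rate of convergence. Their computations converge much faster than their estimate predicts, and they left open the numerical treatment of the whole range $s\in(0,1)$. The present work addresses both points.

We first state the problem. Let $\Omega\subset\R^n$, $n\geq1$, be a bounded convex polytope and let $0\le a<b\le1$. Let $\varphi\in C^2(a,b)$ be nonnegative and convex, and assume that it tends to $+\infty$ at $a$ and at $b$. Given $f,u_d\in L^2(\Omega)$, we seek an order $\bar s\in(a,b)$ and a state $\bar u$ that minimize
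\begin{equation}
\label{eq:J}
J(s,u)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\varphi(s)
\quad\text{subject to}\quad(-\Delta)^su=f\ \text{ in }\Omega,
\end{equation}
where $(-\Delta)^s$ is the spectral power of the Dirichlet Laplacian. We call $\bar s$ \emph{nondegenerate} if the reduced cost has positive second derivative there.

The scheme of \cite{AOS} replaces the derivative of the state with respect to $s$ by a centered difference of step $\sigma$. It computes the states with the method of \cite{NOS}, which discretizes the Caffarelli--Silvestre extension \cite{CS,ST} on a mesh of $N$ cells, graded with exponent $\gamma>3/(2s)$. For $0<a<b<1$ and $f\in\HH^{1-a}(\Omega)$, the resulting approximation $s_{\sigma,\T}$ satisfies
\begin{equation}
\label{eq:old}
|\bar s-s_{\sigma,\T}|\lesssim\sigma^{-1}(\ln N)^{2b}N^{-\frac{1+a}{n+1}}+\sigma^2,
\end{equation}
and the best choice of $\sigma$ gives $(\ln N)^{4b/3}N^{-\frac{2(1+a)}{3(n+1)}}$; see \cite[Theorem 4.9 and Corollary 4.10]{AOS}. The proof uses nondegeneracy, which is derived there from strong convexity of $\varphi$ and smallness of the data. In the two dimensional experiments of \cite{AOS} the predicted rate is $N^{-0.22}$ and the observed one is $N^{-0.6}$.

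The approximation of the state for a given $s$ is now well developed. We mention sinc quadrature \cite{BP,BLP}, $hp$ elements in the extended variable \cite{BMNOSS,MPSV}, exponentially convergent methods for analytic data on polygons \cite{BMS}, and rational Krylov methods that converge uniformly in $s$ \cite{DHS}. However, a state error $e$ inserted in the argument of \cite{AOS} gives $e/\sigma+\sigma^2$, hence at best $e^{2/3}$. With linear elements of size $h$ in $\Omega$ this is no better than $h^{4/3}$. For the integral fractional Laplacian, which is a different operator, the identification of the order is studied in \cite{BGD}, with error estimates for the state, the adjoint and the gradient. To our knowledge, no improvement of \eqref{eq:old} has been published.

Let $f\in\HH^\mu(\Omega)$ and $u_d\in\HH^\nu(\Omega)$ with $\mu,\nu\in[0,2]$, and define
\begin{equation}
\label{eq:beta}
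\beta(s)=\min\{4s+2\mu,\ 2s+\mu+\nu\},\qquad\bar\beta=\beta(\bar s).
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item If $\bar s$ is nondegenerate and $\gamma>1/\bar s$, the scheme of \cite{AOS}, on a mesh that does not change with $s$, has exactly one solution near $\bar s$ once the discretization is fine enough. Its error obeys a bound with no negative power of $\sigma$ (Theorem~\ref{thm:main}). With balanced parameters the rate is $N^{-\min\{2,\bar\beta\}/(n+1)}$, up to an explicit logarithm (Corollary~\ref{cor:rate}). Under the hypotheses of \eqref{eq:old} we have $\bar\beta=1-a+2\bar s>1+a$, so the exponent grows by a factor larger than $3/2$. For the first two examples of \cite{AOS} it grows from $2/9$ to $2/3$. The values $a=0$, $b=1$ and data merely in $L^2(\Omega)$ are allowed.
\item A second scheme solves $O(|\ln h|^2)$ linear systems in $\Omega$, once for all $s$. If $a>0$ or $\mu>0$, and the optimal orders are nondegenerate, its global minimizers have error $O(h^{\bar\beta}|\ln h|)$ for $\bar\beta<2$ and $O(h^2)$ for $\bar\beta>2$. For $\mu>0$ the constants do not deteriorate as $\bar s$ approaches $0$ or $1$. For analytic $\varphi$ we also obtain a rate at degenerate minimizers (Theorem~\ref{thm:full}).
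\item For $\bar\beta>2$ the rates of both schemes are attained on smooth data (Theorem~\ref{thm:sharp}). For $\bar\beta<2$, no deterministic method that uses $O(h^{-n})$ linear functionals of the data improves on $h^{\bar\beta}|\ln h|$ in the worst case (Theorem~\ref{thm:info}). For $\bar\beta=2$ our upper and lower bounds differ by at most one factor $|\ln h|$, and we do not close this gap.
\end{enumerate}

The main new step is to show that the discrete extension problem is stable for \emph{complex} $s$, in a neighborhood of the real axis that does not depend on the mesh. Cauchy's estimate then bounds the $s$-derivatives of the error in the extended variable without any loss. In addition, the order depends on the state only through two scalar products, and these can converge faster than the state itself.

The paper is arranged as follows. Section~\ref{sec:notation} fixes the notation, and section~\ref{sec:problem} discusses nondegeneracy for data of any size. The two schemes are analyzed in sections~\ref{sec:scheme} and~\ref{sec:full}. Section~\ref{sec:examples} contains the examples that give the lower bounds.

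\section{Notation and preliminaries}
\label{sec:notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The pairing $(\cdot,\cdot)$ is extended to complex valued functions bilinearly. The constants hidden in $\lesssim$ and $\approx$ may always depend on $\Omega$ and on the shape regularity and quasiuniformity of its triangulation. They never depend on the discretization parameters $h$, $M$, $\Y$ and $\sigma$ introduced below. All integrals and linear systems are assumed to be computed exactly.

\subsection{The fractional Laplacian}

Let $A=-\Delta$ with homogeneous Dirichlet conditions, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_k$. With $w_k=(w,\phi_k)$ we set
\[
g(A)w=\sum_kg(\lambda_k)w_k\phi_k,\qquad\|w\|_r^2=\sum_k\lambda_k^r|w_k|^2,
\]
and $\HH^r(\Omega)=\{w\in L^2(\Omega):\|w\|_r<\infty\}$ for $r\ge0$. Throughout the paper
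\[
f\in\HH^\mu(\Omega),\quad u_d\in\HH^\nu(\Omega),\quad\mu,\nu\in[0,2],\qquad
\D=\|f\|_\mu\big(\|f\|_\mu+\|u_d\|_\nu\big).
\]

We shall need the profile of the extension \cite{ST,NOS} for complex orders; the continuous extension problem for such orders is studied in \cite{GMS}. For $0<\re s<1$ and $t>0$ let
\[
d_s=2^{1-2s}\frac{\Gamma(1-s)}{\Gamma(s)},\qquad
\psi_s(t)=\frac{2^{1-s}}{\Gamma(s)}t^sK_s(t)=\frac1{\Gamma(s)}\int_0^\infty e^{-r-t^2/(4r)}r^{s-1}\diff r,
\]
where $K_s$ is the modified Bessel function \cite[(10.32.10)]{DLMF}. The identities $(t^sK_s)'=-t^sK_{1-s}$ and $d_sd_{1-s}=1$ give
\begin{equation}
\label{eq:psi}
\psi_s(0)=1,\qquad t^{1-2s}\psi_s'=-d_s\psi_{1-s},\qquad(t^{1-2s}\psi_s')'=t^{1-2s}\psi_s.
\end{equation}
Put $\xi=\re s$. Since $r+t^2/(4r)\ge\frac7{16}r+\frac34t$, the integral formula and \eqref{eq:psi} imply, locally uniformly in $s$,
\begin{equation}
\label{eq:psibound}
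|\psi_s|\lesssim e^{-3t/4},\qquad|\psi_s'|\lesssim t^{2\xi-1}e^{-3t/4},\qquad|\psi_s''|\lesssim(1+t^{2\xi-2})e^{-3t/4}.
\end{equation}

\subsection{Finite elements}

Let $\T_\Omega$ be a conforming, shape regular and quasiuniform simplicial mesh of $\Omega$ of size $h\le1/2$. Let $\UU\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on it. We denote by $P_h$ and $R_h$ the $L^2$ and Ritz projections onto $\UU$, and by $A_h$ the discrete Laplacian, so that $A_hR_h=P_hA$. Since $\Omega$ is convex, we have the standard bounds \cite{Thomee}
\begin{equation}
\label{eq:fe}
\|v-R_hv\|+h\|\nabla(v-R_hv)\|\lesssim h^2\|Av\|,\qquad
\operatorname{spec}(A_h)\subset[\lambda_1,\Lambda],\quad\Lambda=C_0h^{-2},
\end{equation}
for $v\in\HH^2(\Omega)$ and a constant $C_0\ge\max\{1,\lambda_1\}$. Our upper bounds use no other approximation or stability property of $\UU$.

Errors in $\Omega$ will be measured by
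\[
\omega_m(\theta)=h^2\int_1^{h^{-2}}t^{-\theta/2}(1+\ln t)^m\diff t,\quad m\in\{0,1,2\},\qquad\omega=\omega_1.
\]
This function decreases in $\theta$ and satisfies
\begin{equation}
\label{eq:omega}
\omega_m(\theta-r)\le h^{-r}\omega_m(\theta)\quad(r\ge0),\qquad
h^2+h^\theta|\ln h|^m\lesssim\omega_m(\theta)\quad(0\le\theta\le8).
\end{equation}
For the second bound, integrate only over $(1,4)$ or over $(h^{-2}/4,h^{-2})$. For fixed $\theta>0$ we have $\omega_m(\theta)\to0$ as $h\to0$, and
\begin{equation}
\label{eq:omegacases}
\omega(\theta)\approx h^\theta|\ln h|\ \ (\theta<2),\qquad
\omega(2)\approx h^2|\ln h|^2,\qquad
\omega(\theta)\approx h^2\ \ (\theta>2).
\end{equation}

\section{The fractional identification problem}
\label{sec:problem}

The control to state map and its semidiscrete counterpart are
\[
u(s)=A^{-s}f,\qquad u_h(s)=A_h^{-s}P_hf.
\]
The functions $\lambda^{-s}\ln^m\lambda$ are bounded on $[\lambda_1,\infty)$, locally uniformly in $\re s>0$. Hence both maps are holomorphic there, with values in $L^2(\Omega)$. For each $m\geq0$, uniformly on compact subsets of $(0,1)$,
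\begin{equation}
\label{eq:ubound}
\|D_s^mu(s)\|+\|D_s^mu_h(s)\|\lesssim\|f\|.
\end{equation}
The reduced cost $F(s)=J(s,u(s))$ belongs to $C^2(a,b)$, and
\[
F'(s)=(u(s)-u_d,D_su(s))+\varphi'(s).
\]
Since $F\geq\varphi$ blows up at both endpoints, its set $\MM$ of global minimizers is nonempty and compact; compare with \cite[section 3]{AOS}.

We shall work either with the nondegeneracy condition $F''(\bar s)>0$ or with the growth condition
\begin{equation}
\label{eq:growth}
F(s)-\min F\ge\vartheta\dist(s,\MM)^{p+1}\qquad\forall s\in(a,b),
\end{equation}
where $\vartheta>0$ and $p\ge1$. Neither of them requires small data.

\begin{proposition}[nondegeneracy and growth]
\label{prop:growth}
The following assertions hold.
\begin{enumerate}
\item[(i)] If $F''>0$ on $\MM$, then \eqref{eq:growth} holds with $p=1$ and some $\vartheta$.
\item[(ii)] If $\varphi$ is real analytic, then \eqref{eq:growth} holds with some $p$ and $\vartheta$.
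\item[(iii)] Let $k$ be such that $f_k\ne0$ and $\lambda_k\ne1$. For almost every $t\in\R$, the problem with observation $u_d+t\phi_k$ has a unique optimal order, and this order is nondegenerate.
\end{enumerate}
\end{proposition}

\begin{proof}
In cases (i) and (ii), each point of $\MM$ is an isolated zero of $F-\min F$ of finite order. In (i) the order is two, and in (ii) we use that $F$ is analytic and not constant. Thus $\MM$ is finite and \eqref{eq:growth} holds in a neighborhood of $\MM$, with $p+1$ the largest of these orders. Outside that neighborhood $F-\min F$ has a positive lower bound.

For (iii), let $g(s)=f_k\lambda_k^{-s}$, so that $g'$ never vanishes. Up to an additive constant, the perturbed cost is $F_t=F-tg$. With $q=F'/g'\in C^1(a,b)$ we have $F_t'=g'(q-t)$, and $F_t''=g'q'$ at every stationary point. By Sard's theorem, for almost every $t$ we have $F_t''\ne0$ at all stationary points. Moreover, $t\mapsto\min F_t$ is concave and therefore differentiable almost everywhere. At a point of differentiability its derivative equals $-g(\bar s)$ for every minimizer $\bar s$ of $F_t$. Since $g$ is injective, the minimizer is unique.
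\end{proof}

\section{A numerical scheme based on the extension}
\label{sec:scheme}

We recall the scheme of \cite{AOS}. Given $\gamma>1$, $\Y>0$ and $M\in\mathbb N$, partition $[0,\Y]$ by the points $y_j=\Y(j/M)^\gamma$. Let $\T$ be the product of this partition with $\T_\Omega$, and let $N=\#\T$. Let $\mathbb V(\T)$ be the tensor product of $\UU$ with the continuous piecewise linear functions of $y$ that vanish for $y\ge\Y$. As in \cite[Proposition 4.8]{AOS}, the mesh stays fixed while $s$ varies. For $s\in(0,1)$, the function $V(s)\in\mathbb V(\T)$ solves
\begin{equation}
\label{eq:V}
\int_{\Omega\times(0,\infty)}y^{1-2s}\nabla V(s)\cdot\nabla W=d_s(f,W(\cdot,0))\qquad\forall W\in\mathbb V(\T),
\end{equation}
and the discrete state is $U(s)=V(s)(\cdot,0)$. The centered difference is
\begin{equation}
\label{eq:diff}
\delta_\sigma g(s)=\frac{g(s+\sigma)-g(s-\sigma)}{2\sigma}=\frac12\int_{-1}^1D_sg(s+r\sigma)\diff r,
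\end{equation}
where the last expression also defines $\delta_0=D_s$. The approximate order $s_{\sigma,\T}$ is a root of
\[
j_{\sigma,\T}(s)=(U(s)-u_d,\delta_\sigma U(s))+\varphi'(s).
\]
We estimate $u-u_h$ and $u_h-U$ separately. The size of the latter will be
\begin{equation}
\label{eq:eps}
\eps=\Y^{2/\gamma}M^{-2}+e^{-\sqrt{\lambda_1}\,\Y}.
\end{equation}

\subsection{Discretization in $\Omega$}

The next lemma combines resolvent integrals, as used for fractional powers in \cite{FS,BP}, with the Aubin--Nitsche argument. A related gain for weak errors of fractional stochastic equations appears in \cite{BKK}.

\begin{lemma}[weak error estimate]
\label{lem:x}
Let $\zeta\in(0,2]$, $m\in\{0,1,2\}$, $g(\lambda)=(-\ln\lambda)^m\lambda^{-\zeta}$ and $G_{m,\zeta}=g(A)-g(A_h)P_h$. Let $r_1,r_2\in[0,2]$ and assume that $\theta:=2\zeta+r_1+r_2\ge\theta_0>0$. Then
\[
|(G_{m,\zeta}v,w)|\lesssim\omega_m(\theta)\|v\|_{r_1}\|w\|_{r_2}\qquad\forall v\in\HH^{r_1}(\Omega),\ w\in\HH^{r_2}(\Omega).
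\]
The constant depends on $\theta_0$, but not otherwise on $\zeta$, $r_1$ or $r_2$.
\end{lemma}

\begin{proof}
Write $G=G_{m,\zeta}$ and assume that $\|v\|_{r_1},\|w\|_{r_2}\le1$. Split $v=v^0+v^1$, where $v^0$ contains the modes with $\lambda_k\le\Lambda$, and split $w$ in the same way. Then $\|v^1\|\le\Lambda^{-r_1/2}$ and $\|w^1\|\le\Lambda^{-r_2/2}$. Since $G$ is symmetric,
\begin{equation}
\label{eq:split}
(Gv,w)=(Gv^0,w)+(Gw^0,v^1)+(Gv^1,w^1).
\end{equation}

We begin with the first term. Let $\mathcal K$ be the boundary of $\{z:\lambda_1/2<|z|<2\Lambda,\ \re z>0\}$. For $z\in\mathcal K$ and $\lambda\in[\lambda_1,\Lambda]$ we have $|\lambda-z|\ge(\lambda+|z|)/3$. Define
\[
X=(A-z)^{-1}v^0,\qquad Z=(A-z)^{-1}w^0,\qquad X_h=(A_h-z)^{-1}P_hv^0,\qquad e=X-X_h.
\]
The first two inverses are taken on the span of the modes with $\lambda_k\le\Lambda$. Since $\lambda/(\lambda+|z|)\le(\lambda/|z|)^{r/2}$ for $r\in[0,2]$,
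\[
\|AX\|\le3|z|^{-r_1/2},\qquad\|AZ\|\le3|z|^{-r_2/2}.
\]
From $A_hR_h=P_hA$ we obtain $R_hX-X_h=z(A_h-z)^{-1}P_h(X-R_hX)$, and so $\|R_hX-X_h\|\le3\|X-R_hX\|$. The two bounds in \eqref{eq:fe} now give
\[
\|e\|+h\|\nabla e\|\lesssim h^2|z|^{-r_1/2}.
\]
Galerkin orthogonality yields
\[
(e,w)=(\nabla e,\nabla(Z-R_hZ))-z(e,Z-R_hZ)+(e,w^1).
\]
As $|z|\le2\Lambda\lesssim h^{-2}$, it follows that $|(e,w)|\lesssim h^2|z|^{-(r_1+r_2)/2}$. By Cauchy's formula, $Gv^0=-\frac1{2\pi i}\int_{\mathcal K}g(z)e\diff z$. Therefore
\[
|(Gv^0,w)|\lesssim h^2\int_{\mathcal K}|z|^{-\theta/2}\big(1+\big|\ln|z|\big|\big)^m|\mathrm dz|
\lesssim\omega_m(\theta)+h^2+h^\theta|\ln h|^m\lesssim\omega_m(\theta).
\]
Here the parts of the two segments with $1\le|z|\le h^{-2}$ give $\omega_m(\theta)$, and on the rest of $\mathcal K$ either $|z|\approx1$ or $|z|\approx h^{-2}$. The same argument, applied to the pair $(w,v^1)$, bounds the second term of \eqref{eq:split}.

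In the third term we treat the two parts of $G$ separately. First,
\[
|(g(A)v^1,w^1)|\le\sup_{\lambda\ge\Lambda}\lambda^{-\theta/2}\ln^m\lambda
\le\Lambda^{-\theta/2}\sup_{t\ge1}t^{-\theta_0/2}(\ln\Lambda+\ln t)^m\lesssim h^\theta|\ln h|^m.
\]
Next, $\|A^{-1}v^1\|\le h^2\|v^1\|$, so \eqref{eq:fe} gives $\|A_h^{-1}P_hv^1\|=\|R_hA^{-1}v^1\|\lesssim h^2\|v^1\|$. H\"older's inequality in the eigenbasis of $A_h$ then shows that $\|A_h^{-\zeta/2}P_hv^1\|\lesssim h^\zeta\|v^1\|$. The same holds for $w^1$, and thus
\[
|(g(A_h)P_hv^1,w^1)|\lesssim|\ln h|^m\|A_h^{-\zeta/2}P_hv^1\|\,\|A_h^{-\zeta/2}P_hw^1\|\lesssim h^\theta|\ln h|^m.
\]
We conclude by \eqref{eq:omega}.
\end{proof}

Taking $r_2=0$ we obtain, uniformly on compact subsets of $(0,1)$,
\begin{equation}
\label{eq:strong}
\|D_s^m(u-u_h)(s)\|\lesssim\omega_m(2s+\mu)\|f\|_\mu,\qquad m\le2.
\end{equation}
The quantity that enters the optimality condition obeys a bound with the exponent $\beta(s)\geq2s+\mu$.

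\begin{corollary}[error in the derivative of the misfit]
\label{cor:x}
Let $s,s'\in(0,1)$ with $2s'+\mu\ge\theta_0>0$. With a constant that depends on $\theta_0$ but not otherwise on $s$ or $s'$,
\[
\big|(u(s)-u_d,D_su(s'))-(u_h(s)-u_d,D_su_h(s'))\big|\lesssim\D\,\omega\big(\beta(s)-2|s-s'|\big).
\]
\end{corollary}

\begin{proof}
The difference equals $(G_{1,s+s'}f,f)-(G_{1,s'}f,u_d)$. Lemma~\ref{lem:x} applies with $\theta=2s+2s'+2\mu$ and $\theta=2s'+\mu+\nu$, respectively. Both numbers are at least $\theta_0$ and at least $\beta(s)-2|s-s'|$.
\end{proof}

\subsection{Discretization in the extended variable}

In the eigenbasis of $A_h$, problem \eqref{eq:V} decouples into one dimensional problems. This is the viewpoint of \cite{Hof}; see also the diagonalization in \cite{BMNOSS}. We study these problems for complex $s$.

Fix a compact interval $\Sigma\subset(1/\gamma,1)$. In this subsection constants depend on $\Sigma$ and $\gamma$. For $\tau>0$ let $t_j=\tau j^\gamma$, $0\le j\le M$, and $I_j=(t_{j-1},t_j)$. Then
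\begin{equation}
\label{eq:cells}
t_j\le2^\gamma t_{j-1},\qquad|I_j|\lesssim\min\{t,\ \tau^{1/\gamma}t^{1-1/\gamma}\}\qquad\text{for }j\ge2,\ t\in I_j.
\end{equation}
Let $\XX$ be the space of complex valued continuous piecewise linear functions on this mesh that vanish for $t\ge t_M$. For $s=\xi+i\eta$ with $\xi\in\Sigma$, define
\[
B_s(v,w)=\int_0^\infty t^{1-2s}(v'w'+vw)\diff t,\qquad
|v|_\xi^2=\int_0^\infty t^{1-2\xi}|v|^2\diff t,\qquad\tn v^2=|v'|_\xi^2+|v|_\xi^2.
\]
The form $B_s$ is bilinear and symmetric, and $|B_s(v,w)|\le\tn v\,\tn w$. For $\eta\ne0$ its weight winds infinitely often around the origin, so the test function $\bar v$ does not give uniform stability. We construct a test function that cancels the phase.

\begin{lemma}[stability for complex orders]
\label{lem:infsup}
There is $\eta_0\in(0,1]$, depending only on $\Sigma$ and $\gamma$, with the following property. For $\xi\in\Sigma$, $|\eta|\le\eta_0$, $\tau>0$, $M\ge1$ and $v\in\XX$, there is $w\in\XX$ such that
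\[
\tn w\le\tfrac32\tn v,\qquad|B_s(v,w)|\ge\tfrac12\tn v^2.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be equal to $\chi_j=t_j^{2i\eta}$ on $I_j$, and define $w\in\XX$ by $w'=\chi\bar v'$ and $w(t_M)=0$. Summation by parts gives, for $t\in I_j$,
\[
w(t)-\chi(t)\bar v(t)=\sum_{l=j}^{M-1}(\chi_{l+1}-\chi_l)\bar v(t_l).
\]
We have $|\chi_{l+1}-\chi_l|\le2|\eta||I_{l+1}|/t_l$. Since $v$ is affine on $I_{l+1}$, we also have $|I_{l+1}||v(t_l)|\lesssim\int_{I_{l+1}}|v|$. Together with \eqref{eq:cells}, this shows that
\[
|w(t)-\chi(t)\bar v(t)|\lesssim|\eta|\int_t^\infty|v(r)|\frac{\mathrm dr}r=|\eta|\int_1^\infty|v(rt)|\frac{\mathrm dr}r.
\]
Now $|v(r\,\cdot)|_\xi=r^{\xi-1}|v|_\xi$, and Minkowski's inequality gives
\begin{equation}
\label{eq:hardy}
|w-\chi\bar v|_\xi\lesssim\frac{|\eta|}{1-\xi}|v|_\xi.
\end{equation}

Next we claim that every $q$ that is affine on each $I_j$ and zero beyond $t_M$, continuous or not, satisfies
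\begin{equation}
\label{eq:phase}
|(\chi-t^{2i\eta})q|_\xi\lesssim|\eta|\,|q|_\xi.
\end{equation}
On $I_j$ we have $|\chi-t^{2i\eta}|\le2|\eta|\ln(t_j/t)$. For $j\ge2$ the logarithm is bounded by $\gamma\ln2$. On $I_1$ we rescale to $(0,1)$, where the equivalence of norms on affine functions gives
\[
\int_0^1t^{1-2\xi}(\ln t)^2|q|^2\diff t\lesssim\max_{[0,1]}|q|^2\lesssim\int_0^1t|q|^2\diff t\le\int_0^1t^{1-2\xi}|q|^2\diff t.
\]
This proves \eqref{eq:phase}.

We apply \eqref{eq:phase} to $\bar v'$ and $\bar v$ and use \eqref{eq:hardy} to arrive at
\[
\big(|w'-t^{2i\eta}\bar v'|_\xi^2+|w-t^{2i\eta}\bar v|_\xi^2\big)^{1/2}\le C|\eta|\,\tn v.
\]
Since $t^{1-2s}t^{2i\eta}=t^{1-2\xi}$, we obtain $|B_s(v,w)-\tn v^2|\le C|\eta|\,\tn v^2$ and $\tn w\le(1+C|\eta|)\tn v$. It suffices to take $C\eta_0\le1/2$.
\end{proof}

\begin{lemma}[error in the trace]
\label{lem:trace}
For $\xi\in\Sigma$ and $|\eta|\le\eta_0$ there is a unique $v_s\in\XX$ such that
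\begin{equation}
\label{eq:1d}
B_s(v_s,w)=d_sw(0)\qquad\forall w\in\XX.
\end{equation}
The function $\rho(s;\tau)=v_s(0)$ is holomorphic in $s$ on this rectangle and, uniformly in $s$, $\tau$ and $M$,
\[
|1-\rho(s;\tau)|\lesssim\tau^{2/\gamma}+e^{-t_M}.
\]
\end{lemma}

\begin{proof}
The matrix of \eqref{eq:1d} is holomorphic in $s$ and, by Lemma~\ref{lem:infsup}, invertible. This proves existence, uniqueness and holomorphy.

Integration by parts and \eqref{eq:psi} show that $B_s(\psi_s,w)=d_sw(0)$ for $w\in\XX$ and for $w=\psi_s$. Hence $B_s(\psi_s-v_s,w)=0$ for $w\in\XX$, and by symmetry
\[
d_s\big(1-\rho(s;\tau)\big)=B_s(\psi_s,\psi_s-v_s)=B_s(\psi_s-v_s,\psi_s-v_s).
\]
For any $z\in\XX$, Lemma~\ref{lem:infsup} applied to $v_s-z$ gives $\tn{v_s-z}\le3\tn{\psi_s-z}$. Since $|d_s|\approx1$ on the rectangle,
\[
|1-\rho(s;\tau)|\lesssim\inf_{z\in\XX}\tn{\psi_s-z}^2.
\]
If $\tau>1$ or $t_M<1$, the choice $z=0$ proves the claim. Otherwise, let $\Pi$ be the nodal interpolation operator and take $z=\Pi\psi_s-\psi_s(t_M)$ on $[0,t_M]$. We use \eqref{eq:psibound} to bound three contributions to $\tn{\psi_s-z}^2$.

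The constant $\psi_s(t_M)$ on $(0,t_M)$ and the tail of $\psi_s$ on $(t_M,\infty)$ contribute at most a multiple of $t_M^2e^{-3t_M/2}\lesssim e^{-t_M}$.

On $I_1$ we have $|\psi_s-\Pi\psi_s|\lesssim\tau^{2\xi}$, $|(\Pi\psi_s)'|\lesssim\tau^{2\xi-1}$ and $|\psi_s'|\lesssim t^{2\xi-1}$. The interpolation error on $I_1$ thus contributes at most a multiple of $\tau^{2\xi}\le\tau^{2/\gamma}$.

On each of the other cells the weight is comparable to a constant. The usual interpolation estimates and \eqref{eq:cells} bound their contribution by a multiple of
\[
\sum_{j\ge2}(|I_j|^2+|I_j|^4)\int_{I_j}t^{1-2\xi}|\psi_s''|^2\diff t
\lesssim\tau^{2/\gamma}\int_0^\infty t^{3-2\xi-2/\gamma}(1+t^2)(1+t^{4\xi-4})e^{-3t/2}\diff t.
\]
Near zero the last integrand behaves like $t^{2\xi-2/\gamma-1}$. The integral is therefore bounded uniformly for $\xi\in\Sigma$, because $\min\Sigma>1/\gamma$.
\end{proof}

\begin{proposition}[error in the extended variable]
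\label{prop:y}
Let $\Sigma\subset(1/\gamma,1)$ be a compact interval and let $m\ge0$ be an integer. With $\eps$ as in \eqref{eq:eps} and a constant that depends on $m$, $\Sigma$ and $\gamma$,
\[
\|D_s^m(U-u_h)(s)\|\lesssim\eps\|f\|\qquad\forall s\in\Sigma.
\]
\end{proposition}

\begin{proof}
We use the preceding lemmas on a compact interval $\Sigma'\subset(1/\gamma,1)$ whose interior contains $\Sigma$. Let $(\lambda_{h,l},\Phi_l)$ be the orthonormal eigenpairs of $A_h$, and write $V(s)=\sum_l\Phi_l(x)z_l(\lambda_{h,l}^{1/2}y)$. Then $z_l$ belongs to the space $\XX$ with $\tau=\tau_l:=\lambda_{h,l}^{1/2}\Y M^{-\gamma}$, for which $t_M=\lambda_{h,l}^{1/2}\Y$. The change of variables $t=\lambda_{h,l}^{1/2}y$ turns \eqref{eq:V} into $\lambda_{h,l}^sB_s(z_l,w)=d_s(f,\Phi_l)w(0)$. Consequently,
\[
U(s)-u_h(s)=\sum_l\lambda_{h,l}^{-s}\big(\rho(s;\tau_l)-1\big)(f,\Phi_l)\Phi_l.
\]
By Lemma~\ref{lem:trace} the right hand side is holomorphic for $\re s\in\Sigma'$ and $|\im s|\le\eta_0$. On this rectangle
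\[
\big|\lambda_{h,l}^{-s}(\rho(s;\tau_l)-1)\big|
\lesssim\lambda_{h,l}^{1/\gamma-\xi}\,\Y^{2/\gamma}M^{-2}+\lambda_{h,l}^{-\xi}e^{-\sqrt{\lambda_{h,l}}\,\Y}\lesssim\eps,
\]
since $\lambda_{h,l}\ge\lambda_1$ and $\xi>1/\gamma$. Hence $\|U-u_h\|\lesssim\eps\|f\|$ on the rectangle. The rectangle does not depend on the mesh, so Cauchy's estimate gives the result.
\end{proof}

\subsection{Error estimates for the fully discrete scheme}

We can now prove our first main result. If $\bar s$ is a nondegenerate optimal order and $\gamma>1/\bar s$, every sufficiently short closed interval centered at $\bar s$ satisfies its hypotheses.

\begin{theorem}[error estimate]
\label{thm:main}
Let $0\le a<b\le1$, and let $\Sigma\subset(a,b)\cap(1/\gamma,1)$ be a compact interval. Assume that $\bar s$ is an interior point of $\Sigma$, that it is the only zero of $F'$ in $\Sigma$, and that $F''(\bar s)>0$. There is $c_0>0$ such that, if $0\le\sigma\le c_0$, $h\le c_0$ and $\eps\le c_0$, then $j_{\sigma,\T}$ has exactly one root $s_{\sigma,\T}$ in $\Sigma$, changes sign there, and
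\begin{equation}
\label{eq:main}
|\bar s-s_{\sigma,\T}|\lesssim\frac1{F''(\bar s)}\Big[\sigma^2\|f\|\,\|u(\bar s)-u_d\|
+\D\Big(\omega(\bar\beta-2\sigma)+\Y^{2/\gamma}M^{-2}+e^{-\sqrt{\lambda_1}\,\Y}\Big)\Big].
\end{equation}
The hidden constant depends on $\Sigma$ and $\gamma$, while $c_0$ also depends on $f$, $u_d$ and $\varphi$.
\end{theorem}

\begin{proof}
Let $\Sigma'\subset(1/\gamma,1)$ be a compact interval whose interior contains $\Sigma$, and let $\sigma$ be so small that $s\pm\sigma\in\Sigma'$ for $s\in\Sigma$. By \eqref{eq:strong} and Proposition~\ref{prop:y}, $U\to u$ in $C^2(\Sigma';L^2(\Omega))$ as $(h,\eps)\to0$. Moreover,
\[
j_{\sigma,\T}'=(D_sU,\delta_\sigma U)+(U-u_d,\delta_\sigma D_sU)+\varphi''.
\]
The integral form of \eqref{eq:diff} therefore shows that $j_{\sigma,\T}\to F'$ in $C^1(\Sigma)$ as $(\sigma,h,\eps)\to0$, with no relation needed among the three parameters.

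Choose a closed interval $\Sigma_0\subset\Sigma$, centered at $\bar s$, on which $\frac34F''(\bar s)\le F''\le\frac32F''(\bar s)$. For small $c_0$ we have $\frac12F''(\bar s)\le j_{\sigma,\T}'\le2F''(\bar s)$ on $\Sigma_0$. Also, $j_{\sigma,\T}$ has the sign of $F'$ at all points of $\Sigma$ outside the interior of $\Sigma_0$. Thus there is exactly one root in $\Sigma$, the sign changes there, and by the mean value theorem
\begin{equation}
\label{eq:twosided}
\frac{|j_{\sigma,\T}(\bar s)|}{2F''(\bar s)}\le|\bar s-s_{\sigma,\T}|\le\frac{2|j_{\sigma,\T}(\bar s)|}{F''(\bar s)}.
\end{equation}

Since $F'(\bar s)=0$, we can write $j_{\sigma,\T}(\bar s)=\mathrm I+\mathrm{II}+\mathrm{III}$, where, with all functions evaluated at $\bar s$,
\begin{align*}
\mathrm I&=(u-u_d,\delta_\sigma u-D_su),\\
\mathrm{II}&=(u_h-u_d,\delta_\sigma u_h)-(u-u_d,\delta_\sigma u),\\
\mathrm{III}&=(U-u_h,\delta_\sigma U)+(u_h-u_d,\delta_\sigma(U-u_h)).
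\end{align*}
Taylor's theorem and \eqref{eq:ubound} with $m=3$ give $|\mathrm I|\lesssim\sigma^2\|f\|\,\|u(\bar s)-u_d\|$. By \eqref{eq:diff}, the term $\mathrm{II}$ is an average, over $|s'-\bar s|\le\sigma$, of the differences in Corollary~\ref{cor:x}. Hence $|\mathrm{II}|\lesssim\D\,\omega(\bar\beta-2\sigma)$. Finally, \eqref{eq:diff}, \eqref{eq:ubound} and Proposition~\ref{prop:y} on $\Sigma'$ give $|\mathrm{III}|\lesssim\D\eps$. Inserting these bounds in \eqref{eq:twosided} proves \eqref{eq:main}.
\end{proof}

Because of the sign change, bisection started from the endpoints of $\Sigma$ converges to $s_{\sigma,\T}$. Balancing the terms of \eqref{eq:main} gives the following rates.

\begin{corollary}[rate of convergence]
\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $M\approx h^{-1}$, $2\ln M\le\sqrt{\lambda_1}\,\Y\lesssim\ln M$ and $0\le\sigma\le h$. For $N$ large enough, with a constant that depends on the data,
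\[
|\bar s-s_{\sigma,\T}|\lesssim
\begin{cases}
N^{-\bar\beta/(n+1)}\ln N,&\bar\beta<2,\\
N^{-2/(n+1)}(\ln N)^2,&\bar\beta=2,\\
N^{-2/(n+1)}(\ln N)^{2/\gamma},&\bar\beta>2.
\end{cases}
\]
If $\bar\beta>2$ and $u_d=u(\bar s)$, the condition $\sigma\le h$ can be replaced by $\sigma\le\min\{c_0,(\bar\beta-2)/4\}$.
\end{corollary}

\begin{proof}
We have $h\approx N^{-1/(n+1)}$ and $\eps\approx h^2|\ln h|^{2/\gamma}$, with $2/\gamma<2$. If $\sigma\le h$, then \eqref{eq:omega} gives $\omega(\bar\beta-2\sigma)\le h^{-2h}\omega(\bar\beta)\lesssim\omega(\bar\beta)$, and we apply \eqref{eq:omegacases}. In the last case the first term of \eqref{eq:main} vanishes, and $\omega(\bar\beta-2\sigma)\le\omega(1+\bar\beta/2)\lesssim h^2$.
\end{proof}

\section{A numerical scheme for the full range of $s$}
\label{sec:full}

Theorem~\ref{thm:main} allows $a=0$ and $b=1$, but its constants depend on $\Sigma$. In fact, \eqref{eq:V} cannot approximate the state uniformly in $s$. On a fixed mesh $U(s)\to0$ as $s\downarrow0$, because $d_s\to0$, whereas $u(s)\to f$.

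We therefore turn to the sinc quadrature of Bonito and Pasciak \cite{BP}. Instead of discarding the two tails of the infinite sum, we replace their terms by the leading asymptotics and sum the resulting geometric series. Approximations of the state that are uniform in $s$ are already available \cite{DHS}. The purpose of this variant is to control the derivatives in $s$ as well, up to both endpoints.

Set $\ell=\lceil|\ln h|\rceil$, $\kappa=4/\ell$ and $Q=3\ell^2$, and define
\[
q_s(\lambda)=\frac{\kappa\sin\pi s}\pi\Bigg[\frac{e^{-(1-s)Q\kappa}}{e^{(1-s)\kappa}-1}\,\frac1\lambda
+\sum_{|j|\le Q}\frac{e^{(1-s)j\kappa}}{e^{j\kappa}+\lambda}+\frac{e^{-sQ\kappa}}{e^{s\kappa}-1}\Bigg].
\]
The discrete state and the discrete cost are
\[
\widetilde U(s)=q_s(A_h)P_hf,\qquad F_h(s)=J(s,\widetilde U(s)).
\]
The approximate order $s_h$ is any global minimizer of $F_h$ on $(a,b)$. One exists, because $F_h$ is continuous and $F_h\ge\varphi$.

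The state $\widetilde U(s)$ is a linear combination of the $6\ell^2+3$ functions $P_hf$, $A_h^{-1}P_hf$ and $(e^{j\kappa}+A_h)^{-1}P_hf$, none of which depends on $s$. Once their products with each other and with $u_d$ are stored, $F_h$ is, up to an additive constant, an explicit function of one variable. Its minimization requires no further finite element computation.

\begin{lemma}[uniform quadrature error]
\label{lem:sinc}
For $m\le2$ and $s\in(0,1)$ we have $\|D_s^m(\widetilde U-u_h)(s)\|\lesssim h^3\|f\|$, with a constant independent of $s$.
\end{lemma}

\begin{proof}
Let $\lambda\in[\lambda_1,\Lambda]$. For $s\in(0,1)$, the function $x\mapsto e^{(1-s)x}/(e^x+\lambda)$ belongs to the Schwartz class. Its Fourier transform at frequency $r$ is $\pi\lambda^{-s-ir}/\sin\pi(s+ir)$. Poisson summation and the summation of two geometric series give
\[
q_s(\lambda)-\lambda^{-s}=\sum_{l\ne0}\frac{\lambda^{-s-2\pi il/\kappa}\sin\pi s}{\sin\pi(s+2\pi il/\kappa)}
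+\frac{\kappa\sin\pi s}\pi\Bigg[\sum_{j>Q}\frac{\lambda e^{-sj\kappa}}{e^{j\kappa}+\lambda}
+\sum_{j<-Q}\frac{e^{(2-s)j\kappa}}{\lambda(e^{j\kappa}+\lambda)}\Bigg].
\]
Let $\mathcal O=\{s\in\mathbb C:\dist(s,[0,1])<1/2\}$. For $s\in\mathcal O$ we have $|\sin\pi s|\lesssim1$ and $|\lambda^{-s}|\lesssim h^{-1}$. For $l\ne0$ we also have
\[
|\sin\pi(s+2\pi il/\kappa)|\ge\sinh\big(\tfrac{\pi^2}2\ell|l|-\tfrac\pi2\big)\gtrsim e^{\pi^2\ell|l|/2}.
\]
The first series is thus bounded by a multiple of $h^{-1}e^{-\pi^2\ell/2}\le h^3$. Since $-1/2<\re s<3/2$, the remaining terms are bounded by a multiple of
\[
(\Lambda+\lambda_1^{-2})\,\kappa\sum_{j>Q}e^{-j\kappa/2}\lesssim h^{-2}e^{-6\ell}\le h^4.
\]
All three series converge uniformly on $\mathcal O$. Hence $q_s(\lambda)-\lambda^{-s}$ extends holomorphically to $\mathcal O$ and is $O(h^3)$ there. We conclude by Cauchy's estimate and \eqref{eq:fe}.
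\end{proof}

\begin{theorem}[error estimate on the full range]
\label{thm:full}
Let $0\le a<b\le1$ and $2a+\mu\ge\theta_0>0$, and assume the growth condition \eqref{eq:growth}. There are $C$ and $h_0$ such that, for $h\le h_0$, every global minimizer $s_h$ of $F_h$ and every point $\bar s\in\MM$ nearest to $s_h$ satisfy
\begin{equation}
\label{eq:full}
|\bar s-s_h|^p\le C\,\frac\D\vartheta\,\omega\big(\beta(\bar s)\big).
\end{equation}
The constant $C$ depends only on $\theta_0$, on $\Omega$ and on the shape regularity and quasiuniformity of $\T_\Omega$. The threshold $h_0$ depends only on these quantities, on $p$ and on an upper bound for $\D/\vartheta$.
\end{theorem}

\begin{proof}
Let $E=F-F_h$, and note that $\varphi$ cancels in this difference. We have
\[
E'=\big[(u-u_d,D_su)-(u_h-u_d,D_su_h)\big]+(u_h-\widetilde U,D_su_h)+(\widetilde U-u_d,D_s(u_h-\widetilde U)).
\]
Corollary~\ref{cor:x}, with $s'=s$, bounds the bracket. By \eqref{eq:fe}, $\|u_h\|\lesssim\|f\|$ and $\|D_su_h\|\lesssim|\ln h|\,\|f\|$ uniformly on $(0,1)$. Lemma~\ref{lem:sinc} then bounds the other two terms by a multiple of $\D h^3|\ln h|$. In view of \eqref{eq:omega},
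\[
|E'(s)|\lesssim\D\,\omega(\beta(s))\qquad\forall s\in(a,b).
\]
Set $r=|\bar s-s_h|$, which we may assume to be positive. Since $F_h(s_h)\le F_h(\bar s)$, condition \eqref{eq:growth} gives
\[
\vartheta r^{p+1}\le F(s_h)-F(\bar s)\le E(s_h)-E(\bar s).
\]
For $s$ between $\bar s$ and $s_h$ we have $\beta(s)\ge2a+\mu\ge\theta_0$ and $\beta(s)\ge\beta(\bar s)-4r$. The mean value theorem and \eqref{eq:omega} yield
\[
r^p\lesssim\frac\D\vartheta\min\big\{\omega(\theta_0),\ h^{-4r}\omega(\beta(\bar s))\big\}.
\]
By \eqref{eq:omegacases}, the first alternative implies that $r\le1/|\ln h|$ for $h\le h_0$. Then $h^{-4r}\le e^4$, and the second alternative is \eqref{eq:full}.
\end{proof}

\begin{remark}[scope and complexity]
If $\mu>0$ we may take $\theta_0=\mu$. The constants then depend on $a$, $b$, $\varphi$ and $\bar s$ only through the growth parameters $\vartheta$ and $p$. By Proposition~\ref{prop:growth}, the growth condition holds for all data when $\varphi$ is analytic, as are the penalties proposed in \cite{AOS}. It holds with $p=1$ in the nondegenerate case. The linear systems have $N_*\approx h^{-n}|\ln h|^2$ unknowns in total. For $p=1$ and $\bar\beta>2$, the error is thus $O(h^2)=O(N_*^{-2/n}(\ln N_*)^{4/n})$.
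\end{remark}

\section{Examples and lower bounds}
\label{sec:examples}

Let $s_0$ be a minimizer of $\varphi$, and let $\phi\ne0$ be an eigenfunction of $A$ with eigenvalue $\lambda\ne1$. Consider the data
\begin{equation}
\label{eq:data}
f=\lambda^{s_0}\phi,\qquad u_d=\phi.
\end{equation}
Examples 1 and 2 of \cite{AOS} are of this form. Denote the corresponding reduced cost by $F_0$. Then $u(s)=\lambda^{s_0-s}\phi$ and
\[
F_0'(s)=\|\phi\|^2\lambda^{s_0-s}(1-\lambda^{s_0-s})\ln\lambda+\varphi'(s).
\]
Since $\varphi$ is convex and $\varphi'(s_0)=0$,
\begin{equation}
\label{eq:F0}
F_0'(s_0)=0,\qquad F_0''(s_0)>0,\qquad F_0'(s)(s-s_0)\gtrsim(s-s_0)^2\quad\forall s\in(a,b).
\end{equation}
In particular, $s_0$ is the only stationary point and the optimal order. In this section constants may depend on $\varphi$, $\phi$, $\lambda$ and $\gamma$.

\subsection{Smooth data}

\begin{theorem}[exact rates for smooth data]
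\label{thm:sharp}
Consider the data \eqref{eq:data}, and let $\gamma>1/s_0$ and $\sqrt{\lambda_1}\,\Y\ge2\ln M$. If $\sigma\geq0$, $h$ and $\eps$ are small enough, the root $s_{\sigma,\T}$ near $s_0$ and the minimizer $s_h$ satisfy
\[
|s_0-s_{\sigma,\T}|\approx h^2+\Y^{2/\gamma}M^{-2},\qquad|s_0-s_h|\approx h^2.
\]
\end{theorem}

\begin{proof}
Smallness of $\eps$ forces $\Y\ge1$, so $\eps\approx\Y^{2/\gamma}M^{-2}$. The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:full} with $\mu=\nu=2$. The main step toward the lower bounds is the inequality
\begin{equation}
\label{eq:lower}
(\phi-U(s_0),\phi)\gtrsim h^2+\Y^{2/\gamma}M^{-2}.
\end{equation}

To prove it, let $\psi(y)=\psi_{s_0}(\sqrt\lambda\,y)$, $\ue=\psi(y)\phi(x)$ and $V=V(s_0)$. By \eqref{eq:psi}, the function $\ue$ satisfies the identity \eqref{eq:V} for $W\in\mathbb V(\T)$ and for $W=\ue$. Galerkin orthogonality gives
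\[
d_{s_0}\lambda^{s_0}(\phi-U(s_0),\phi)=\int_{\Omega\times(0,\infty)}y^{1-2s_0}|\nabla(\ue-V)|^2=:\mathcal E.
\]
The function $\psi$ is smooth, positive and not affine on $(0,\infty)$. We may thus fix a compact interval $I_*\subset(0,\infty)$, of positive length, on which $\psi\gtrsim1$ and $|\psi''|\gtrsim1$.

The mesh in $y$ is the image under $t\mapsto t^\gamma$ of a uniform mesh of size $\Y^{1/\gamma}/M$. For small $\eps$, the cells $I\subset I_*$ therefore have length $|I|\approx\Y^{1/\gamma}/M$ and cover at least half of $I_*$. On each of them $y\mapsto(V(\cdot,y),\phi)$ is affine. Projecting onto $\phi$, we find that
\[
\int_I\|\partial_y(\ue-V)\|^2\diff y\ge\|\phi\|^2\inf_{c\in\R}\int_I|\psi'-c|^2\diff y\gtrsim|I|^3.
\]
Summing over these cells gives $\mathcal E\gtrsim\Y^{2/\gamma}M^{-2}$.

Next, let $\hat\phi$ be the elementwise mean of $\phi$ on $\T_\Omega$. Let $z\in H^1_0(\Omega)$ be, on each element, the multiple of the element bubble whose mean is $\hat\phi$. Then $\|z\|+h\|\nabla z\|\lesssim\|\phi\|$, and $(\nabla W,\nabla z)=0$ for all $W\in\UU$. For small $h$ it follows that
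\[
(\nabla(\phi-W),\nabla z)=\lambda(\phi,z)=\lambda\|\hat\phi\|^2+\lambda(\phi-\hat\phi,z)\ge\tfrac\lambda2\|\phi\|^2.
\]
Hence $\|\nabla(\phi-W)\|\gtrsim h$ for all $W\in\UU$. Taking $W=V(\cdot,y)/\psi(y)$ and integrating over $I_*$ gives $\mathcal E\gtrsim h^2$. This proves \eqref{eq:lower}.

By \eqref{eq:diff}, $\delta_\sigma u(s_0)=-c_\sigma\phi$ with $c_\sigma=\frac12\ln\lambda\int_{-1}^1\lambda^{-r\sigma}\diff r$, and $|c_\sigma|\ge|\ln\lambda|$. Since $\varphi'(s_0)=0$,
\[
j_{\sigma,\T}(s_0)=c_\sigma(\phi-U(s_0),\phi)+\big((U-u)(s_0),\delta_\sigma(U-u)(s_0)\big).
\]
By \eqref{eq:strong} with $\mu=2$ and Proposition~\ref{prop:y}, the last term is $O((h^2+\eps)^2)$. The lower bound for $|s_0-s_{\sigma,\T}|$ now follows from \eqref{eq:lower} and \eqref{eq:twosided}.

Finally, let $\eps\to0$ in \eqref{eq:lower} with $h$ fixed. Proposition~\ref{prop:y} gives $(\phi-u_h(s_0),\phi)\gtrsim h^2$. By Lemma~\ref{lem:sinc} and \eqref{eq:strong},
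\[
F_h'(s_0)=(\phi-u_h(s_0),\phi)\ln\lambda+O(h^3),
\]
and $F_h''$ is bounded near $s_0$, uniformly in $h$. Since $F_h'(s_h)=0$ and $s_h\to s_0$, we conclude that $|s_0-s_h|\gtrsim h^2$.
\end{proof}

\begin{remark}[the experiments of \cite{AOS}]
With the parameters of Corollary~\ref{cor:rate} and $n=2$, the error for the data \eqref{eq:data} is of exact order $N^{-2/3}(\ln N)^{2/\gamma}$. This holds for every small $\sigma$, including the choice $\sigma\approx N^{-1/9}$ of \cite{AOS}, and is consistent with the rate $N^{-0.6}$ observed there. In Example 3 of \cite{AOS}, which \eqref{eq:old} does not cover, $f$ is constant and $u_d\in H^1_0(\Omega)$. We may then take $\nu=1$ and any $\mu<1/2$. The last case of Corollary~\ref{cor:rate}, with $\sigma\le h$, thus applies at any nondegenerate optimal order $\bar s>1/4$. The order computed in \cite{AOS} is about $0.45$.
\end{remark}

\subsection{Rough data}

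By a \emph{method with $L$ measurements} we mean any deterministic rule whose output is a function of the values of $L$ linear functionals of the pair $(f,u_d)$. Each functional may be chosen in terms of the previous values, and the rule may use $\Omega$ and $\varphi$ freely. Both schemes above depend on the data only through $P_hf$ and $P_hu_d$. They are therefore methods with $L=2\dim\UU\approx h^{-n}$ measurements. The next proof uses the standard device of two indistinguishable inputs \cite{TWW}.

\begin{theorem}[lower bound for arbitrary methods]
\label{thm:info}
Let $\mu,\nu\in[0,2]$. There are $c,\vartheta>0$ and $L_0$ with the following property. For every method with $L\ge L_0$ measurements there are data with
\[
\|f-\lambda^{s_0}\phi\|_\mu\le1,\qquad\|u_d-\phi\|_\nu\le1,
\]
for which $F$ has a single stationary point $\bar s$, condition \eqref{eq:growth} holds with $p=1$ and this $\vartheta$, and the output $\hat s$ of the method satisfies
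\[
|\bar s-\hat s|\ge c\,L^{-\beta(\bar s)/n}\ln L.
\]
\end{theorem}

\begin{proof}
Run the method on the data \eqref{eq:data}. This determines $L$ linear functionals. Let $\Theta=\lambda_{2L+1}$. The span of $\{\phi_k:L<k\le2L+1\}$ has dimension $L+1$. It therefore contains a function $g$, with $\|g\|=1$, such that all these functionals vanish at $(\Theta^{-\mu/2}g,-\Theta^{-\nu/2}g)$. The method then gives the same output for \eqref{eq:data} and for
\[
f=\lambda^{s_0}\phi+\Theta^{-\mu/2}g,\qquad u_d=\phi-\Theta^{-\nu/2}g.
\]
These data satisfy the required norm bounds. Let $F_1$ be their reduced cost. For large $L$ the modes of $g$ are orthogonal to $\phi$, and so
\[
F_1=F_0+P+\tfrac12\Theta^{-\nu},\qquad
P(s)=\sum_kg_k^2\Big(\tfrac12\Theta^{-\mu}\lambda_k^{-2s}+\Theta^{-(\mu+\nu)/2}\lambda_k^{-s}\Big).
\]
By Weyl's law, $\lambda_k\approx L^{2/n}$ for $L<k\le2L+1$. Hence, for large $L$ and uniformly in $s\in[0,1]$,
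\begin{equation}
\label{eq:P}
-P'(s)\approx L^{-\beta(s)/n}\ln L,\qquad P''(s)>0.
\end{equation}

Let $s_1$ be a stationary point of $F_1$; one exists because $F_1$ attains its minimum. Then $F_0'(s_1)=-P'(s_1)>0$, and \eqref{eq:F0} and \eqref{eq:P} give
\[
0<s_1-s_0\lesssim-P'(s_0)\approx L^{-\beta(s_0)/n}\ln L.
\]
Since $\beta(s_0)>0$, we have $s_1-s_0\le1/\ln L$ for large $L$. In particular $L^{\beta(s_1)}\approx L^{\beta(s_0)}$.

On a fixed interval $[s_0-2r,s_0+2r]\subset(a,b)$ we have $F_0''\approx1$, and thus $F_1''\ge F_0''\gtrsim1$. For large $L$ all stationary points of $F_1$ lie in $(s_0,s_0+r)$, so $s_1$ is the only one. Hence $F_1$ is monotone on each side of $s_1$, and
\[
F_1(s)-F_1(s_1)\gtrsim\min\{|s-s_1|,r\}^2\gtrsim|s-s_1|^2\qquad\forall s\in(a,b).
\]
Together with \eqref{eq:F0}, this shows that both $F_0$ and $F_1$ satisfy \eqref{eq:growth} with $p=1$ and a constant $\vartheta$ independent of $L$ and of the method. Finally,
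\[
s_1-s_0\approx F_0'(s_1)=-P'(s_1)\approx L^{-\beta(s_1)/n}\ln L\approx L^{-\beta(s_0)/n}\ln L.
\]
The common output is at distance at least $(s_1-s_0)/2$ from $s_0$ or from $s_1$. This proves the theorem.
\end{proof}

For $L\approx h^{-n}$ the lower bound is of order $h^{\bar\beta}|\ln h|$. For $\bar\beta<2$ it matches Corollary~\ref{cor:rate} and Theorem~\ref{thm:full}, including the logarithm. If $a>0$ or $\mu>0$, the constants of Theorem~\ref{thm:full} are uniform over the data described in Theorem~\ref{thm:info}. In this regime the scheme of section~\ref{sec:full} therefore has the optimal worst case order among deterministic methods with a comparable number of measurements.

\begin{thebibliography}{99}

\bibitem{AOS} H.~Antil, E.~Ot\'arola, and A.~J. Salgado, \emph{Optimization with respect to order in a fractional diffusion model: analysis, approximation and algorithmic aspects}, J. Sci. Comput., 77 (2018), pp.~204--224. Statement numbers refer to arXiv:1612.08982.

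\bibitem{BMNOSS} L.~Banjai, J.~M. Melenk, R.~H. Nochetto, E.~Ot\'arola, A.~J. Salgado, and Ch.~Schwab, \emph{Tensor FEM for spectral fractional diffusion}, Found. Comput. Math., 19 (2019), pp.~901--962.

\bibitem{BMS} L.~Banjai, J.~M. Melenk, and Ch.~Schwab, \emph{Exponential convergence of $hp$ FEM for spectral fractional diffusion in polygons}, arXiv:2011.05701.

\bibitem{BKK} D.~Bolin, K.~Kirchner, and M.~Kov\'acs, \emph{Weak convergence of Galerkin approximations for fractional elliptic stochastic PDEs with spatial white noise}, arXiv:1711.05188.

\bibitem{BLP} A.~Bonito, W.~Lei, and J.~E. Pasciak, \emph{On sinc quadrature approximations of fractional powers of regularly accretive operators}, J. Numer. Math., 27 (2019), pp.~57--68.

\bibitem{BP} A.~Bonito and J.~E. Pasciak, \emph{Numerical approximation of fractional powers of elliptic operators}, Math. Comp., 84 (2015), pp.~2083--2110.

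\bibitem{BGD} O.~Burkovska, C.~Glusa, and M.~D'Elia, \emph{An optimization-based approach to parameter learning for fractional type nonlocal models}, arXiv:2010.03666.

\bibitem{CS} L.~Caffarelli and L.~Silvestre, \emph{An extension problem related to the fractional Laplacian}, Comm. Partial Differential Equations, 32 (2007), pp.~1245--1260.

\bibitem{DHS} T.~Danczul, C.~Hofreither, and J.~Sch\"oberl, \emph{A unified rational Krylov method for elliptic and parabolic fractional diffusion problems}, arXiv:2103.13068.

\bibitem{FS} H.~Fujita and T.~Suzuki, \emph{Evolution problems}, in Handbook of Numerical Analysis, Vol.~II, North-Holland, Amsterdam, 1991, pp.~789--928.

\bibitem{GMS} J.~E. Gal\'e, P.~J. Miana, and P.~R. Stinga, \emph{Extension problem and fractional operators: semigroups and wave equations}, J. Evol. Equ., 13 (2013), pp.~343--368.

\bibitem{Hof} C.~Hofreither, \emph{A unified view of some numerical methods for fractional diffusion}, Comput. Math. Appl., 80 (2020), pp.~332--350.

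\bibitem{MPSV} D.~Meidner, J.~Pfefferer, K.~Sch\"urholz, and B.~Vexler, \emph{$hp$-finite elements for fractional diffusion}, SIAM J. Numer. Anal., 56 (2018), pp.~2345--2374.

\bibitem{NOS} R.~H. Nochetto, E.~Ot\'arola, and A.~J. Salgado, \emph{A PDE approach to fractional diffusion in general domains: a priori error analysis}, Found. Comput. Math., 15 (2015), pp.~733--791.

\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, eds., \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, Cambridge, 2010.

\bibitem{SV} J.~Sprekels and E.~Valdinoci, \emph{A new type of identification problems: optimizing the fractional order in a nonlocal evolution equation}, SIAM J. Control Optim., 55 (2017), pp.~70--93.

\bibitem{ST} P.~R. Stinga and J.~L. Torrea, \emph{Extension problem and Harnack's inequality for some fractional operators}, Comm. Partial Differential Equations, 35 (2010), pp.~2092--2122.

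\bibitem{Thomee} V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, Berlin, 2006.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, Boston, 1988.

\end{thebibliography}
\end{document}
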